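\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Hinf}{\mathcal{H}_\infty}

\begin{document}
\title{The Best Suboptimality Factor of Deterministic Model-free Control for Large Second-order Systems with Passive Payloads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cost of a model-free controller is compared with the optimal cost under full knowledge of the plant and of future disturbances. The plants are multi-variable second-order systems with an unknown positive-definite input gain, an unknown passive linear payload, and an unknown nonlinear time-varying force. The cost penalizes the input and the velocity filtered by a scalar rational weight. The force may have memory, and it has a known Lipschitz constant with respect to the filtered velocity. The smallest cost ratio that deterministic controllers can guarantee for every number of degrees of freedom is expressed in closed form through one Hankel norm. When finite, it is attained by a decentralized linear controller. As the number of degrees of freedom tends to infinity, no deterministic nonlinear, adaptive, or centralized controller does better, even on time-invariant linear plants with a known input gain. For the standard position--velocity cost the best ratio grows without bound, even if the force is a pure disturbance, in which case a causal controller that knows the model attains an absolute constant.
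\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{manipulator} that lifts an unfamiliar part, or a spacecraft that attaches to a piece of debris, must act before any experiment can be made. The inertia of the object is unknown, and so are its flexible and sloshing modes. What is usually known is that the object generates no energy. When actuation is expensive, one would like to know how close to the optimal cost a controller can stay with so little information.

Shakouri and Emami \cite{source} raised this question for second-order systems. They combined an extended state observer with a state-dependent Riccati law to obtain a suboptimal active disturbance rejection controller (S-ADRC). Their notion of suboptimality is that the necessary conditions of optimality eventually hold approximately, which does not compare the incurred cost with the optimal one. For multi-variable systems they suggested one copy of the controller per coordinate, supported by a simulation, and they left an uncertain input gain for future work.

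The ratio of the incurred cost to the optimal cost is the subject of competitive control. Its best value is known when the linear model is given \cite{goel,sabag}. For uncertain plants, regret against a benchmark that knows the true model has been treated through an approximation \cite{liu}. Minimax adaptive controllers achieve finite gains by learning \cite{rantzer,ghai}, at a cost that can be exponential in the dimension for unstable plants \cite{chen}. Passive plants admit simple optimal controllers for certain $\Hinf$ criteria \cite{pates}, and causal approximations of a matched impedance have long been used on uncertain structures \cite{macmartin}. Converse results in robust control show that nonlinear feedback does not help in absolute stabilization under integral quadratic constraints \cite{petersen}, and that frequency-dependent scalings are exact for a linear loop with slowly varying perturbations \cite{poolla}. In both, the uncertainty may change with time. They do not limit a controller that learns a fixed plant.

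In this letter, we find the best ratio that deterministic model-free controllers can guarantee uniformly in the number $n$ of degrees of freedom, for plants with a passive linear payload and a force that is $\ell$-Lipschitz in the penalized signal. It equals
\[
1+\bigg(\frac{\ell+\sqrt{\ell^2+1-\rho^2}}{1-\rho}\bigg)^{2},
\]
where $\rho\in[0,1]$ depends only on the cost. If $\rho<1$, identical linear filters on the individual coordinates attain this value. The main result is the converse. For large $n$, every deterministic controller is held arbitrarily close to this value, or above it, by some \emph{time-invariant} linear plant, so learning cannot improve the guarantee. The cost of \cite{source} has $\rho=1$, and its best ratio tends to infinity with $n$. We show that this is caused by the missing model, since for $\ell=0$ a causal model-based controller has a bounded ratio.

\section{Preliminaries}

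\subsection{Notations}

The Euclidean norm is $|\cdot|$. The $L_2$ norm of a signal on its domain is $\|\cdot\|$, its norm on $[0,T]$ is $\|\cdot\|_T$, and $\langle\cdot,\cdot\rangle$ is the real inner product. A hat denotes the unitary Fourier transform. The space $H^1$ consists of $L_2$ signals with an $L_2$ derivative, and $\mathcal{H}_2$, $\Hinf$ are the Hardy spaces of the right half-plane. Transfer functions act causally from a zero initial state unless stated otherwise. A matrix function is \emph{positive real} if it is real on the positive axis and is analytic with a positive-semidefinite Hermitian part for $\re s>0$. We write $b\otimes b$ for the operator $x\mapsto\langle b,x\rangle b$.

We use Nehari's theorem \cite{nehari}: the $L_\infty$ distance from a bounded function $\Psi$ on the imaginary axis to $\Hinf$ is attained, and it equals the supremum of $\operatorname{dist}(\Psi X,\mathcal{H}_2)$ over unit vectors $X\in\mathcal{H}_2$.

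\subsection{Problem statement}

Consider the following system with $n$ degrees of freedom:
\begin{equation}\label{eq:sys}
\left\{\begin{array}{lcl}
\dot x_1&=&x_2,\\
\dot x_2&=&g\,(u+f-Z(s)x_2),\\
y&=&x_1,
\end{array}\right.
\end{equation}
where $x_1,x_2,u\in\mathbb{R}^n$ and $Z$ is the impedance of the payload. The cost function is
\begin{equation}\label{eq:cost}
J_T=\int_0^T(|z|^2+|u|^2)\,\dd t,\qquad z=W(s)x_2,
\end{equation}
where the filter $W$ may have any given initial state.

\begin{assumption}\label{ass:W}
The weight $W$ is a known scalar real rational function with $0<|W(\infty)|<\infty$. Its zeros and poles have negative real parts, except possibly for a simple pole at the origin.
\end{assumption}

We set $V=1/W\in\Hinf$. The \emph{standard weight} is
\begin{equation}\label{eq:std}
W(s)=\sqrt{q_2/r}+\sqrt{q_1/r}\,/s,\qquad q_1,q_2,r>0.
\end{equation}
With this weight and a zero initial state, $rJ_\infty$ is the integral of $q_1|x_1|^2+q_2|x_2|^2+r|u|^2$, which is the cost of \cite{source} up to a factor of two.

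\begin{assumption}\label{ass:P}
The matrix $g$ is symmetric positive definite. The impedance $Z$ is positive real and bounded on some right half-plane. The force $f=f[z]$ is a causal map of locally square-integrable signals, and for a known $\ell\ge0$,
\begin{equation}\label{eq:lip}
\|f[z]-f[z']\|_T\le\ell\|z-z'\|_T\quad\text{for all }z,z',T.
\end{equation}
Nothing else is known about $g$, $Z$, and $f$.
\end{assumption}

Disturbances and the free response of the payload are contained in $f[0]$, whose size and rate are unrestricted. For the standard weight, \eqref{eq:lip} covers forces $f(x_1,x_2,t)$ that are uniformly Lipschitz in the state. If $W$ has no pole at the origin, it covers forces that are Lipschitz in the velocity or in stably filtered velocities, but not nonlinear springs. Example~\ref{ex:3} treats those on a finite horizon.

A \emph{controller} is any deterministic causal map from $z$ to a locally square-integrable $u$. It may be discontinuous and have unlimited memory. For given initial states, $z$ and $y$ determine each other causally. Thus ideal differentiators are allowed, as are ideal extended state observers when $g$ is known.

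Let $J_T^*$ be the infimum of $J_T$ over all inputs for the true plant and initial state. A controller has \emph{suboptimality factor} $\gamma$ if every closed-loop solution satisfies $J_T\le\gamma J_T^*$, for all $T$, all initial states, and all plants in Assumption~\ref{ass:P}. Let $\gamma_n$ be the infimum of such factors over all controllers.

\begin{problem}\label{prob}
Find $\sup_n\gamma_n$ and, if it is finite, a control law that attains it.
\end{problem}

\section{Results}

Define
\begin{equation}\label{eq:rho}
\varphi(\omega)=\frac{|W(\ii\omega)|}{W(\ii\omega)},\qquad
\rho=\min_{K\in\Hinf}\|\varphi-K\|_\infty\le1.
\end{equation}
From now on $K$ is a minimizer, which can be taken real by conjugate symmetry. For bounded $W$, the number $\rho$ is the cosine of the Helson--Szeg\H{o} angle between past and future for the weight $|W|$ \cite{helson}.

\begin{lemma}\label{lem:rho}
We have $\rho<1$ if and only if $W$ has no pole at the origin.\hfill$\bullet$
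\end{lemma}

\begin{IEEEproof}
Without the pole, $|\varphi-V/\|V\|_\infty|=1-|V|/\|V\|_\infty$ is bounded away from one. With the pole, $\varphi(\omega)\to\pm\ii$ as $\omega\downarrow0$. If $\rho<1$, then $\im K(\ii\omega)$ has a fixed sign and is bounded away from zero for small $\omega>0$. Bode's formula
\[
K(1)-K(a)=\frac2\pi\int_0^\infty\!\im K(\ii\omega)\Big(\frac{\omega}{\omega^2+a^2}-\frac{\omega}{\omega^2+1}\Big)\dd\omega
\]
then makes $K(a)$ unbounded as $a\downarrow0$, a contradiction.
\end{IEEEproof}

For $\rho<1$, let $k=k(\ell)$ be the positive root of
\begin{equation}\label{eq:k}
(1-\rho)k^2-2\ell k-(1+\rho)=0,
\end{equation}
and set $\gamma^\star=1+k^2$. For $\rho=1$, set $\gamma^\star=\infty$. The proposed controller applies the same scalar filter to every coordinate:
\begin{equation}\label{eq:ctrl}
u=-\frac{k}{1+\rho}K(s)z.
\end{equation}

\begin{remark}
The signal $-\varphi z=-|W|x_2$ is the force of a noncausal damper matched to the cost, and \eqref{eq:ctrl} uses its best causal approximation. The controller makes no attempt to estimate or cancel $f$.
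\end{remark}

\subsection{Controller Suboptimality}

The following theorem bounds the cost of the proposed controller:

\begin{theorem}\label{th:upper}
Suppose that Assumptions \ref{ass:W} and \ref{ass:P} hold and that $W$ has no pole at the origin. Then, for every $n$ and every initial state, system \eqref{eq:sys} under controller \eqref{eq:ctrl} has a unique global solution, and $J_T\le\gamma^\star J_T^*$ for all $T\in(0,\infty]$.\hfill$\bullet$
\end{theorem}

\subsubsection*{Proof of Theorem \ref{th:upper}}
We use an angle estimate of the kind familiar from gap-metric theory \cite{foias}. Put $c=k/(1+\rho)$.

\begin{lemma}\label{lem:angle}
Let vectors $X,U,E,F$ of a real Hilbert space satisfy $\|U-cX\|\le c\rho\|X\|$ and $\langle E,\ell E-F\rangle\ge0$. Then
\[
\|X\|^2+\|U\|^2\le\gamma^\star(\|X-E\|^2+\|U-F\|^2).
\]\hfill$\bullet$
\end{lemma}

\begin{IEEEproof}
Let $\psi=\arctan\ell$, $\beta=\operatorname{arccot}k$, and $\vartheta=\pi/4-\psi/2$. By \eqref{eq:k}, $c(1-\rho)=\tan(\psi+\beta)$ and $c(1+\rho)=\tan(\pi/2-\beta)$. The first hypothesis is therefore
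\[
\langle U-\tan(\psi+\beta)X,\ U-\tan(\pi/2-\beta)X\rangle\le0.
\]
Write $(X,U)$ and $(E,F)$ as $(X',U')$ and $(E',F')$ in axes rotated by $\pi/4+\psi/2$. The hypotheses become $\|U'\|\le\tan(\vartheta-\beta)\|X'\|$ and $\|F'\|\ge\tan\vartheta\,\|E'\|$. Hence the planar points $(\|X'\|,\|U'\|)$ and $(\|E'\|,\|F'\|)$ lie in sectors separated by the angle $\beta$, and their distance is at least $\sin\beta$ times the length of the first. The triangle inequality and $\sin^2\beta=1/\gamma^\star$ give the claim.
\end{IEEEproof}

The closed loop is a Volterra equation for $x_2$ that is Lipschitz in the truncated norms on each finite interval, so it has a unique global solution. Fix $T<\infty$ and any other trajectory $(z^\circ,u^\circ)$ from the same initial state. With $\eta=z-z^\circ$ and $\tilde f=f[z]-f[z^\circ]$,
\begin{equation}\label{eq:diff}
(g^{-1}s+Z)V\eta=u-u^\circ+\tilde f,\quad u=-cK(\eta+z^\circ).
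\end{equation}
Set $z^\circ$, $u^\circ$, and $\tilde f$ to zero after $T$, and continue $\eta$, $u$, and $z=\eta+z^\circ$ by \eqref{eq:diff}. We have $\re(KW)\ge(1-\rho)\min|W|>0$ on the imaginary axis, and thus in the right half-plane. Therefore $(g^{-1}s+Z+cKWI)^{-1}\in\Hinf$, and the continued signals are in $L_2$.

Let $X=\varphi\hat z$, $U=-\hat u$, $E=\varphi\hat\eta$, and $F=\hat u^\circ-\hat u$. Since $g^{-1}s+Z$ is positive real and $E=|W|V\hat\eta$, equation \eqref{eq:diff} gives $\langle E,F\rangle\le\|E\|\|\tilde f\|$. By \eqref{eq:lip}, $\|\tilde f\|\le\ell\|E\|$. Also, $U-cX=c(K-\varphi)\hat z$. Lemma~\ref{lem:angle} now yields $J_T\le\gamma^\star(\|z^\circ\|_T^2+\|u^\circ\|_T^2)$. Taking the infimum and then letting $T\to\infty$ completes the proof.\hfill$\blacksquare$

\subsection{Optimality among All Controllers}

The following theorem is the main result:

\begin{theorem}\label{th:lower}
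Suppose that Assumption~\ref{ass:W} holds, and fix $\ell\ge0$, $m>0$, and $1\le\gamma<\gamma^\star$. There exists an $n_0$ with the following property. For every $n\ge n_0$ and every deterministic causal controller, there is a plant satisfying Assumption~\ref{ass:P}, with zero initial state, and a closed-loop solution on some interval $[0,T]$ such that
\[
J_T>\gamma J_\infty^*\ge\gamma J_T^*.
\]
The plant can be chosen with $g=I/m$, a rational symmetric $Z$, and $f=d(t)+\ell\Delta(s)z$, where $\Delta\in\Hinf$ is rational and $\|\Delta\|_\infty\le1$.\hfill$\bullet$
\end{theorem}

Theorems \ref{th:upper} and \ref{th:lower} solve Problem~\ref{prob}:
\begin{equation}
\sup_n\gamma_n=\lim_{n\to\infty}\gamma_n=\gamma^\star.
\end{equation}

\subsubsection*{Proof of Theorem \ref{th:lower}}
An adversary shows the controller a sequence of pulses, each in a coordinate that the controller has hardly touched, in the manner of a resisting oracle \cite{nemirovsky,chen}. Two networks hidden in the plant carry the signals absorbed at earlier coordinates to later ones. A time-invariant network can mix and delay signals but cannot reshape them freely, so the adversary must balance a matrix of stored signals. This is done by Blackwell's approachability argument \cite{blackwell}.

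\emph{Step 1: Parameters.}
Fix $\gamma<\gamma_1<\gamma_2<\gamma^\star$, and set
\[
\beta=\arcsin\gamma_2^{-1/2},\qquad C=(1+\ell^2)\gamma\gamma_1/(\gamma_1-\gamma).
\]
The root $k(\ell)$ is defined and continuous for all real $\ell$. Choose $\epsilon>0$ so small that $\ell_1=\ell-\epsilon\|V\|_\infty$ satisfies $\arctan\ell_1+\beta>0$ and, if $\rho<1$, also $\gamma_2<1+k(\ell_1)^2$. To a triple of scalar signals $v=(\eta,b_1,b_2)$ associate
\begin{subequations}\label{eq:port}
\begin{align}
a_1&=b_1+\eta,\qquad a_2=\eta,\label{eq:porta}\\
\phi&=V[(ms+2\epsilon+\kappa/s)\eta+2\epsilon b_1]-\ell b_2.
\end{align}
\end{subequations}
In the final plant, $\eta$ and $\phi$ are the differences in $z$ and $u$ between the closed loop and a cheaper trajectory in one coordinate. That coordinate sends $a_i$ to network $i$ and receives $b_i$. Define the quadratic forms
\begin{align*}
\mathcal{L}(\xi,u,v)&=\|\xi\|^2+\|u\|^2-\gamma_1(\|\xi-\eta\|^2+\|u-\phi\|^2),\\
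\mathcal{L}_M&=\mathcal{L}+\textstyle\sum_{i=1}^2(\langle a_i,M_ia_i\rangle-\langle b_i,M_ib_i\rangle).
\end{align*}

We choose $\kappa$ together with a stable causal linear map $u\mapsto v^\sharp(u)$ for which $\phi=u$ and $b_2=0$. If $W$ has no pole at the origin, take $\kappa=0$, $\eta=0$, and $2\epsilon b_1=Wu$. Otherwise, let $c_0$ be the residue of the pole, and take
\[
\eta=\frac{c_0u}{\kappa(s+1)},\quad
2\epsilon b_1=\Big[W-\frac{c_0}{s(s+1)}-\frac{c_0(ms+2\epsilon)}{\kappa(s+1)}\Big]u.
\]
As $\kappa\to\infty$, the gain from $u$ to $\eta$ tends to zero, while that to $b_1$ stays bounded. In either case we can thus fix $\kappa$ so that, for signals on $(-\infty,0]$,
\begin{equation}\label{eq:absorb}
\mathcal{L}_M(0,u,v^\sharp(u))\ge0\quad\text{whenever }0\le M_i\le CI.
\end{equation}
Note that $v\mapsto\phi$ is bounded from $H^1\times L_2\times L_2$ to $L_2$.

\emph{Step 2: A game with matrix payoffs.}
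For an integer $j\ge1$, put $h=2^{-j}$ and $\theta=\sqrt{1-h}$. Let $\mathcal{X}$ be the space of step functions on $[-j,0]$ with mesh $h$, and let $\Pi$ be the orthogonal projection onto it. Let $D_\tau$ denote delay by $\tau$ followed by truncation at time zero.

A round of the game has a payoff $\sigma=(\sigma_0,R_1,R_2)$, where $\sigma_0\in\mathbb{R}$ is called the \emph{score} and $R_1,R_2$ are symmetric operators on $\mathcal{X}$. Entries not mentioned below are zero. The adversary has three kinds of moves.
\begin{enumerate}
\item \emph{Loan.} It picks $i$ and $w\in\mathcal{X}$. Then $\sigma_0=-C\|w\|^2$ and $R_i=w\otimes w$.
\item \emph{Delay.} It picks $i$ and $b\in\mathcal{X}$. Then $R_i=D_hb\otimes D_hb-b\otimes b$.
\item \emph{Pulse.} It picks $t_0\in(-j,0)$ and a nonzero $\xi\in C_c^\infty(t_0,0)$. An opponent answers with any $u\in L_2[t_0,0]$, extended by zero. If $\|u\|^2>\gamma_1\|\xi\|^2$, the round is \emph{clamped}, and $\sigma_0=\|\xi\|^2$. Otherwise the round is \emph{connected}, and the adversary replies with $v\in H^1[-j,0]\times\mathcal{X}^2$, of norm at most $j$, with $\eta(-j)=0$. With $w_i=\theta(\Pi a_i-a_i)/\sqrt h$, the payoff is
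\begin{align*}
\sigma_0&=\mathcal{L}(\xi,u,v)-C(\|w_1\|^2+\|w_2\|^2),\\
R_i&=\theta^2\,\Pi a_i\otimes\Pi a_i-b_i\otimes b_i,\quad i=1,2.
\end{align*}
\end{enumerate}
A pulse move includes a rule for choosing the reply. The possible payoffs of any one move form a bounded set. Give the payoff space the trace inner product, and let $\mathcal{C}$ be the cone where the score is nonnegative and both operators are positive semidefinite.

\begin{lemma}\label{lem:price}
There exists a $j$ such that, for every nonzero $p\in\mathcal{C}$, some move keeps $\langle p,\sigma\rangle$ above a positive constant for all answers of the opponent.\hfill$\bullet$
\end{lemma}

\begin{IEEEproof}
Suppose that for every $j$ the claim fails at some $p=(p_0,M_1^j,M_2^j)$. Loans show that $M_i^j\le Cp_0I$, so we may normalize $p_0=1$. Delays show that $D_h^*M_i^jD_h\le M_i^j$ on $\mathcal{X}$. For each pulse there is an answer $u_j$, with $\|u_j\|^2\le\gamma_1\|\xi\|^2$, against which every reply gives $\langle p,\sigma\rangle\le1/j$.

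We first remove the mesh. Extend $M_i^j$ by zero on the orthogonal complement of $\mathcal{X}$ in $L_2(-\infty,0]$, and pass to weak operator limits $M_i$. Then $0\le M_i\le CI$. Moreover, $D_\tau^*M_iD_\tau\le M_i$, first for dyadic $\tau$ and step functions, and then for all $\tau\ge0$ by continuity.

Fix a pulse, and pass to a subsequence with $u_j\rightharpoonup u$. The signals
\[
\eta_j=W(ms+2\epsilon+\kappa/s)^{-1}(u_j-u)
\]
are supported in $[t_0,0]$ and bounded in $H^1$, and they tend to zero in $L_2$ by compactness. Take any $v$ of bounded support whose $b_i$ are dyadic step functions. For large $j$, the triple $v+(\eta_j,0,0)$ is an allowed reply, and its value of $u_j-\phi$ equals $u-\phi(v)$. By Poincar\'e's inequality, its $w_i$ satisfy $\|w_i\|^2\le h\|\dot\eta+\dot\eta_j\|^2\to0$. Since $\liminf\|u_j\|\ge\|u\|$, we obtain
\begin{equation}\label{eq:half}
\mathcal{L}_M(\xi,u,v)\le0.
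\end{equation}
By density, this holds for all $v\in H^1\times L_2\times L_2$ on $(-\infty,0]$.

We next remove the endpoint. For signals on $\mathbb{R}$, let $M_i^\tau$ and $\mathcal{L}^\tau$ be obtained by advancing the signals by $\tau$, restricting them to $(-\infty,0]$, and applying the forms $M_i$ and $\mathcal{L}_M$. The operators $M_i^\tau$ increase with $\tau$, so they converge strongly. Their limits commute with translations, and hence are even Fourier multipliers $\lambda_i(\omega)\in[0,C]$. The operators representing $\mathcal{L}^\tau$ converge strongly to that of the corresponding form $\mathcal{L}_\lambda$ on $\mathbb{R}$.

Fix a nonzero $\xi\in C_c^\infty(0,\infty)$. For large $\tau$, \eqref{eq:half} provides uniformly bounded $u_\tau\in L_2[0,\tau]$ with $\mathcal{L}^\tau(\xi,u_\tau,\cdot)\le0$. Let $u_\tau\rightharpoonup u\in L_2(0,\infty)$ along a sequence, and expand $\mathcal{L}^\tau$ at
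\[
(\xi,u,v)+(0,\,u_\tau-u,\,v^\sharp(u_\tau-u)).
\]
The second summand tends weakly to zero, so the cross term vanishes in the limit. Its own quadratic term is nonnegative by \eqref{eq:absorb}. Therefore $\mathcal{L}_\lambda(\xi,u,v)\le0$ for all $v$.

We now work at each frequency. Put $X=\varphi\hat\xi$ and $U=-\hat u$. Given conjugate-symmetric $E,F\in L_2$ of compact support away from zero, choose $\hat\eta=E/\varphi$, $\hat b_2=E$, and $b_1$ such that $\hat\phi=-F$. The terms with $\lambda_2$ cancel, and \eqref{eq:port} gives
\[
\epsilon(|\hat a_1|^2-|\hat b_1|^2)=|W|\re[\bar E(\ell E-F)]-\epsilon|E|^2.
\]
With $\lambda=\lambda_1|W|/\epsilon\ge0$, it follows that
\begin{multline}\label{eq:freq}
\int\big\{|X|^2+|U|^2-\gamma_1(|X-E|^2+|U-F|^2)\\
+\lambda\re[\bar E(\ell_1E-F)]\big\}\dd\omega\le0.
\end{multline}
The part of the integrand that is quadratic in $(E,F)$ must be negative semidefinite almost everywhere. Hence $\lambda$ is bounded, and the support restriction can be dropped.

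Replace $\gamma_1$ by $\gamma_2$ in \eqref{eq:freq}. The inequality persists, and the integrand becomes uniformly concave in $(E,F)$. Its pointwise maximum has the form
\begin{equation}\label{eq:max}
A|U-\alpha X|^2-B|X|^2
\end{equation}
with bounded real even functions $A,\alpha,B$. Here $A\ge1$, as is seen from $X=E=0$ and $F=U$. Consequently, for each $\xi$ there is a $U\in\mathcal{H}_2$ with
\begin{equation}\label{eq:neh}
\int A|U-\alpha\varphi\hat\xi|^2\dd\omega\le\int B|\hat\xi|^2\dd\omega.
\end{equation}
Translates of such $\xi$ are dense in $L_2(\mathbb{R})$, so $B\ge0$.

Expression \eqref{eq:max} vanishes at $(X,U)=(1,\alpha\pm\sqrt{B/A})$. The distance from either point to the real cone $\{E(\ell_1E-F)\ge0\}$ is thus at least $\sin\beta$ times its length. This means that
\begin{equation}\label{eq:disc}
k_-\le\alpha\pm\sqrt{B/A}\le k_+,
\end{equation}
where $k_-=\tan(\arctan\ell_1+\beta)>0$ and $k_+=\cot\beta>\ell_1$.

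For $\delta>0$, take real outer functions $O_1,O_2$ with moduli $\sqrt A$ and $\sqrt B+\delta\sqrt A$. Both are invertible in $\Hinf$. By \eqref{eq:neh}, the symbol $\Psi=O_1\alpha\varphi/O_2$ satisfies $\operatorname{dist}(\Psi O_2\hat\xi,\mathcal{H}_2)\le\|O_2\hat\xi\|$. By density and complexification, this bound holds on all of $\mathcal{H}_2$. Nehari's theorem gives a $K_1\in\Hinf$ with $|K_1-\alpha\varphi|\le\sqrt{B/A}+\delta$. Then \eqref{eq:disc} implies
\[
\Big|K_1-\frac{k_++k_-}{2}\varphi\Big|\le\frac{k_+-k_-}{2}+\delta.
\]
Letting $\delta\to0$ gives $\rho\le(k_+-k_-)/(k_++k_-)<1$. Since $k_-=(\ell_1k_++1)/(k_+-\ell_1)$, this says that
\[
(1-\rho)k_+^2-2\ell_1k_+-(1+\rho)\ge0.
\]
Thus $\gamma_2=1+k_+^2\ge1+k(\ell_1)^2$, contrary to Step 1.
\end{IEEEproof}

\emph{Step 3: Repeating the game.}
Fix $j$ from Lemma~\ref{lem:price}. A move that works for one $p$ also works for nearby $p$. By compactness, there are a $c_1>0$ and finitely many moves such that, for each $p\in\mathcal{C}$, one of them guarantees $\langle p,\sigma\rangle\ge c_1|p|$. Let $B_0\ge c_1$ bound $|\sigma|$ and the squared norms of all signals $b,b_i$ in these moves.

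Let $\Sigma_l$ be the sum of $\sigma-(c_1,0,0)$ over the first $l$ rounds. Let $p_l\in\mathcal{C}$ be its negative part, so that $|p_l|=\operatorname{dist}(\Sigma_l,\mathcal{C})$. In the next round, play the move assigned to $p_l$. Then
\[
|p_{l+1}|^2\le|\sigma-(c_1,0,0)-p_l|^2\le|p_l|^2+4B_0^2.
\]
Hence $|p_l|\le2B_0\sqrt N$ throughout $N$ rounds.

Before these rounds, take loans along an orthogonal basis of $\mathcal{X}$ that contribute $(2\sqrt N+1)B_0I$ to each of the two operator totals. The totals then never fall below $B_0I$. The total score is at least $c_1N-\mathrm{O}(\sqrt N)$, and we fix $N$ so that it is at least one against every opponent.

\emph{Step 4: The hidden networks.}
Each play defines two networks. Network $i$ holds a finite list of signals $\mathsf{x}=(\mathsf{x}_\nu)$ in $\mathcal{X}$, such that $\sum_\nu\mathsf{x}_\nu\otimes\mathsf{x}_\nu$ is the current total of $R_i$. Whenever a move subtracts $b\otimes b$, this total is at least $b\otimes b$. Hence $b=\mathsf{c}^\top\mathsf{x}$ for a constant vector with $|\mathsf{c}|\le1$. The static isometry
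\[
\mathsf{x}\mapsto(\mathsf{c}^\top\mathsf{x},\ (I-\mathsf{c}\mathsf{c}^\top)^{1/2}\mathsf{x})
\]
extracts $b$ and leaves a list with the required total. A loan appends $w$ to the list. A delay extracts $b$ and appends $D_hb$. A connected round extracts the output $b_i$ and then appends $\theta a_i+\sqrt h\,w_i=\theta\Pi a_i$. All these operations are contractions, because $\theta^2+h=1$.

Freeze all coefficients. Stack $a_i$ and $b_i$ over the connected rounds, and let $w_i$ now stack the loans and the signals $w_i$ of those rounds. We obtain linear relations $b_i=\mathcal{S}_i(a_i,w_i)$ on $[-j,0]$. Each $\mathcal{S}_i$ is a matrix polynomial in $D_h$. It is contractive on $L_2[-j,0]$, and also when $D_h$ is replaced by a number in the closed unit disc. The output in any round depends only on inputs that precede that round.

The plant will have no inputs $w_i$, so we remove them by a correction. Define, round by round and from zero initial states,
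\[
\tilde b_i=\mathcal{S}_i(\tilde a_i,w_i),\qquad(ms+2\epsilon+\kappa/s)\tilde\eta+2\epsilon\tilde b_1=0,
\]
with $\tilde a_i$ and $\tilde\phi$ given by \eqref{eq:port}. Then
\[
\|w_1\|^2\ge\|\tilde b_1\|^2-\|\tilde a_1\|^2=\epsilon^{-1}\langle\tilde\eta,(ms+\epsilon+\kappa/s)\tilde\eta\rangle\ge\|\tilde\eta\|^2.
\]
Also, $\tilde\phi=-\ell\tilde b_2$ and $\|\tilde b_2\|^2\le\|\tilde\eta\|^2+\|w_2\|^2$. With $w=(w_1,w_2)$, we get
\begin{equation}\label{eq:corr}
\|\tilde\eta\|^2+\|\tilde\phi\|^2\le(1+\ell^2)\|w\|^2.
\end{equation}
The \emph{corrected replies} $v-\tilde v$ satisfy $b_i=\mathcal{S}_i(a_i,0)$ exactly.

Now place round $l$ on the time interval $[(l-1)j,lj]$, and let $T=Nj$. Form a transfer matrix $S_i(s)$ from $\mathcal{S}_i(\cdot,0)$ by replacing $D_h$ with $e^{-sh}$ and multiplying entry $(l,l')$ by $e^{-s(l-l')j}$. It is a strictly lower triangular polynomial in $e^{-sh}$. On the imaginary axis the extra factors are a unitary conjugation, so $\|S_i\|_\infty\le\theta<1$. Define
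\begin{equation}\label{eq:plant}
\begin{gathered}
Z_0=\epsilon(I+S_1)(I-S_1)^{-1},\\
Z=(\kappa/s)I+Z_0+Z_0^\top,\qquad\Delta=S_2.
\end{gathered}
\end{equation}
Both $Z_0$ and $Z_0^\top$ are positive real, and $Z$ is symmetric. Differences of trajectories of this plant obey
\begin{equation}\label{eq:pdiff}
\phi=(msI+Z)V\eta-\ell\Delta\eta.
\end{equation}

Let the coordinate of each connected round $l$ be zero before its round and follow the corrected reply during it. Then row $l$ of \eqref{eq:pdiff} holds up to time $lj$, however the coordinates are continued after their rounds. Indeed, the delays in $S_i$ align the earlier rounds with round $l$, and $Z_0\eta=\epsilon(\eta+2b_1)$. The term $Z_0^\top\eta$ contributes only $\epsilon\eta_l$, since the later coordinates are still zero. Thus this row reduces to \eqref{eq:port}.

\emph{Step 5: Playing against the controller.}
Let $n>N$, and fix a small $\delta>0$. We construct $z\in H^1[0,T]$ with $z(0)=0$ progressively, and let $u$ be the response of the controller. Unused coordinates of $z$ are kept at zero.

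If round $l$ is a pulse, wait until time $lj+t_0$. Select the unused coordinate in which $u$ has had the least energy so far, and let $z$ follow the pulse there. The input in that coordinate during $[lj+t_0,lj]$ is the opponent's answer.

If the round is connected, define $(\eta,\phi)$ in this coordinate up to time $lj$ as in Step 4. Afterwards, set $\phi=u$ there and continue $\eta$ by \eqref{eq:pdiff}. Coordinates of different rounds are coupled only through delays of at least $j$, so this continuation never needs the reply of an unfinished round. The controller is shown
\[
z_l(t)=\min\{1,(t-lj)/\delta\}\,\eta_l(t-\delta),\qquad t\ge lj.
\]
Because of the lag, the construction advances in steps of length $\delta$ for any causal controller.

In clamped coordinates, $z$ stays zero after the pulse. At the end, give all clamped and unused coordinates a decoupled damper $Z=\Gamma$, with $\Delta=0$. In these coordinates set $\phi=u$ and $\eta=W(ms+\Gamma)^{-1}u$. Now \eqref{eq:pdiff} holds on $[0,T]$ in all $n$ coordinates.

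Put $(z^\circ,u^\circ)=(z-\eta,u-\phi)$. After $T$, set $u^\circ=0$ and bring $z^\circ$ to zero along a short ramp. Choose the disturbance
\[
d=(msI+Z)Vz^\circ-\ell\Delta z^\circ-u^\circ.
\]
Then $(z^\circ,u^\circ)$ is a trajectory of the plant on $[0,\infty)$. By \eqref{eq:pdiff}, $(z,u)$ is a closed-loop solution on $[0,T]$.

The pair $(z^\circ,u^\circ)$ is a sum of three parts. The first consists of the game signals, namely $(\xi-\eta,u-\phi)$ with the uncorrected reply in connected rounds and $(\xi,0)$ in clamped rounds. Denote its norm by $\Theta_0$. The second is the correction bounded in \eqref{eq:corr}. The third consists of the following remainders.
\begin{enumerate}
\item The inputs applied to connected coordinates before their selection have total norm at most $\sqrt{N/(n-N)}\,\|u\|_T$.
\item The lag and its ramp contribute at most $C_1\sqrt\delta\,(1+\|u\|_T)$, with $C_1$ independent of $n$, $\delta$, and the controller. Indeed, in the connected coordinates, \eqref{eq:pdiff} and $\|S_i\|_\infty\le\theta$ bound the $H^1[0,T]$ norm of $\eta$ by a fixed multiple of $\|\phi\|_T$, and the game signals are uniformly bounded.
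\item The motion $\eta$ of the dampers and the final ramp are arbitrarily small if $\Gamma$ is large and the ramp is short.
\end{enumerate}

To make the plant rational, replace $e^{-sh}$ in $S_i$ by the inner function $((2\nu-sh)/(2\nu+sh))^\nu$. Keep $z$, $u$, and $\eta$, and recompute $\phi$, $u^\circ$, and $d$. Contractivity is preserved, and the change in $u^\circ$ tends to zero as $\nu\to\infty$ by dominated convergence.

Let $\Theta=\Theta_0+\sqrt{1+\ell^2}\,\|w\|$, which is bounded independently of $n$, $\delta$, and the controller. The total score is at least one, so the choice of $C$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:final}
J_T\ge\gamma_1\Theta_0^2+C\|w\|^2+1\ge\gamma\Theta^2+1.
\end{equation}
Hence $\sqrt\gamma\,\Theta\le(1-2c_2)\sqrt{J_T}$ for a fixed $c_2>0$. Since $1+\|u\|_T\le2\sqrt{J_T}$, all remainders together have norm at most $c_2\sqrt{J_T/\gamma}$ when $n$ is large and $\delta$ is small. Therefore $\sqrt{\gamma J_\infty^*}\le(1-c_2)\sqrt{J_T}$.\hfill$\blacksquare$

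\begin{remark}
The proof gives $J_T-\gamma J_\infty^*\ge c_2$ on a linear plant. Applying it to the controller with its input and output rescaled makes this gap arbitrarily large. Thus an additive allowance for learning does not change the result, provided that the allowance is the same for all plants.
\end{remark}

\subsection{The Value of a Model}

The optimal cost uses both the model and the future disturbance. The following theorem separates the two for the cost of \cite{source}:

\begin{theorem}\label{th:model}
Let $W$ be the standard weight \eqref{eq:std}, and let $\ell=0$.
\begin{enumerate}
\item The best model-free factor satisfies $\gamma_n\to\infty$ as $n\to\infty$.
\item For every $n$ and every $g$ and $Z$ in Assumption~\ref{ass:P}, there is a causal linear controller, depending on $g$ and $Z$, with $J_T\le6000\,J_T^*$ for all disturbances, initial states, and horizons.
\end{enumerate}\hfill$\bullet$
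\end{theorem}

The constant has not been optimized.

\subsubsection*{Proof of Theorem \ref{th:model}}
The first property follows from Lemma~\ref{lem:rho} and Theorem~\ref{th:lower}. For the second, rescale time and position so that $W=1+1/s$. Let
\[
Y=(g^{-1}s+Z+WI)^{-1},\qquad G=Y/s.
\]
Then $Y$ is positive real, $\|Y\|_\infty\le1$, and $\|Y(a)\|\le\min\{a,\|g\|/a\}$ for $a>0$. Define the matrix measure $\dd\mu=(Y+Y^*)(\ii\omega)\,\dd\omega/(2\pi\omega^2)\ge0$. Poisson's formula, with $a\to0$ and $a\to\infty$, shows that $\mu(\mathbb{R})\le I$ and that $\int\omega^2\dd\mu$ is finite. Hence $Y(s)=\int\omega^2(s-\ii\omega)^{-1}\dd\mu$, and $Y(0^+)=0$ gives $\int\omega\,\dd\mu=0$. It follows that
\[
\ii G(s)=\int\frac{\omega\,\dd\mu}{s-\ii\omega}.
\]
The function $P(s)=\int|\omega|(s-\ii\omega)^{-1}\dd\mu$ is positive real. For $\re s>0$ and $\im s\ge0$,
\[
\|P-\ii G\|=\Big\|\int_{\omega<0}\frac{2|\omega|\,\dd\mu}{s+\ii|\omega|}\Big\|\le2.
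\]

Let $L=(2I+P)^{-1}$ and $Q=-LGL$. In that quadrant, $\|L\|\le1/2$ and $\|PL\|\le1$, so $\|GL\|,\|LG\|\le2$. Moreover,
\[
(I-GQ)G=(I+\ii GL)(2I+P-\ii G)LG.
\]
By conjugate symmetry, the $\Hinf$ norms of $Q$, $GQ$, $QG$, and $(I-GQ)G$ are at most $1$, $4$, $4$, and $24$, respectively.

With $\bar y=z/(s+1)$, use the controller
\[
u=-z+u_1,\qquad u_1=-Q(\bar y-Gu_1).
\]
It is well posed because $\|QG\|\le1/|s|$. For any comparison trajectory, put $e=\bar y-\bar y^\circ$ and $\zeta=z^\circ+u^\circ$. Subtracting the plant equations gives $\dot e=Y(u_1-\zeta)$, and therefore
\[
u_1=-Q\bar y^\circ+QG\zeta,\qquad e=-GQ\bar y^\circ-(I-GQ)G\zeta.
\]
Let $\Theta^2$ be the comparison cost on $[0,T]$. Then $\|\bar y^\circ\|_T\le\Theta$ and $\|\zeta\|_T\le\sqrt2\,\Theta$. Thus $\|u_1\|_T\le7\Theta$, $\|e\|_T\le38\Theta$, and $\|\dot e\|_T\le9\Theta$. Since $z=z^\circ+e+\dot e$, we get $J_T\le(48^2+55^2)\Theta^2\le6000\,\Theta^2$.\hfill$\blacksquare$

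\begin{remark}
By Theorem~\ref{th:model}, no deterministic extension of the S-ADRC, decentralized or not, has a factor that is uniform in $n$ on this class of plants. This does not conflict with the theorems of \cite{source}, which concern one coordinate, a force without internal states, and a different notion of suboptimality.
\end{remark}

\section{Examples}

In this section, we evaluate the results analytically for three weights.

\begin{example}
Let $W=1$, so that only velocity and input are penalized. Then $\rho=0$ and $K=1$, and \eqref{eq:ctrl} is the damper $u=-kx_2$ with $k=\ell+\sqrt{1+\ell^2}$. For $\ell=0$, its cost is at most twice the optimal cost for every passive payload, in line with the $\Hinf$ results of \cite{pates}.
\end{example}

\begin{example}
Let $W=((s+b)/(s+a))^2$ with $0<a<b$, which penalizes slow motions more heavily. On the imaginary axis,
\[
\varphi=\frac{2b}{a+b}\,\frac{s+a}{s+b}+\frac{b-a}{b+a}\,\frac{a+s}{a-s}.
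\]
The function $(a+s)/(a-s)$ has distance one from $\Hinf$. Hence $\rho=(b-a)/(b+a)$, and $K$ is the first term. The controller is
\[
u=-k\,\frac{s+b}{s+a}\,x_2.
\]
For $\ell=0$, we have $k=\sqrt{b/a}$ and $\gamma^\star=1+b/a$. Thus one state per coordinate gives the best factor that any deterministic scheme can guarantee uniformly in $n$.
\end{example}

\begin{example}\label{ex:3}
Consider the standard weight $W=1+1/s$ on a known finite horizon $T\ge2$. Here Assumption~\ref{ass:P} includes Lipschitz nonlinear springs. With $z=x_1+x_2$, the quantity $J_T+|x_1(0)|^2$ is the usual quadratic cost with terminal penalty $|x_1(T)|^2$.

Apply \eqref{eq:ctrl} with the weight $W_T=(s+1)/(s+1/T)$ to the signal $z_T=s(s+1/T)^{-1}z$. For $t\le T$, we have $\|z_T\|_t\le\|z\|_t\le2\|z_T\|_t$. The proof of Theorem~\ref{th:upper} uses \eqref{eq:lip} only on $[0,T]$, so
\[
J_T\le4(1+k(2\ell)^2)J_T^*,
\]
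where $\varphi$, $\rho$, and $k$ now refer to $W_T$.

Let $K_0=\pi/2+\log(T/W_T)$ and $\Lambda=\pi+\log T$, so that $\|K_0\|_\infty\le\Lambda$. With $\alpha=\arg\varphi\in(-\pi/2,\pi/2)$,
\[
\re(K_0\bar\varphi)\ge(\pi/2)\cos\alpha+\alpha\sin\alpha\ge\pi/2.
\]
Testing \eqref{eq:rho} with $\pi K_0/(2\Lambda^2)$ gives $1-\rho\ge\pi^2/(8\Lambda^2)$. The factor is therefore $\mathrm{O}(\log^2T+\ell^2\log^4T)$, uniformly in $n$, the input gain, and the payload. By Theorem~\ref{th:lower}, some growth in $T$ is unavoidable. We do not claim that this rate is sharp.
\end{example}

\section{Conclusions}

The best suboptimality factor that deterministic model-free control can guarantee uniformly in the number of degrees of freedom was determined for second-order systems with passive linear payloads and Lipschitz forces. It depends only on the Lipschitz constant and on a Hankel norm of the cost weight, and it is finite exactly when the weight has no pole at the origin. In that case a decentralized linear filter attains it. For the standard cost and pure disturbances, the lack of a model was shown to cost an unbounded factor, whereas the lack of disturbance preview costs only a constant.

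The converse relies on compactness and gives no estimate of $n_0$. The value of $\gamma_n$ for a fixed $n$, its rate of convergence, and the case of randomized controllers are not settled here.

\end{document}
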